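\documentclass[a4paper,12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}

\title{On the distribution of the Bayes estimator in robust regression with an arbitrary prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Bayesian robust regression with a diverging number of Gaussian predictors, when neither the prior nor the likelihood needs to be correct. Existing distribution theory requires a log-concave prior, or coefficients drawn from the prior. We show that a robust likelihood, such as the Laplace or the Student likelihood, imposes one structure on the posterior whatever the prior. The errors of posterior draws become ultrametric, and the inner products of one error with the others are a sample from a Dirichlet process. The proof extracts these facts from the outliers and does not perturb the posterior. When the model is correct, the posterior variance consistently estimates the realized loss. For an iid prior, such as a two-component normal mixture, we identify the limit law of the Bayes estimator through a variational formula. Its loss can remain random in the limit.
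\end{abstract}

\section{Introduction}
Robust regression replaces the squared error by a loss with a bounded derivative. When the number of predictors $p$ is proportional to the number of observations $n$, the resulting M-estimators have an error of order one, whose distribution is well understood \citep{elkaroui,donoho}. \cite{nevo} proposed a Bayesian alternative, which combines a robust likelihood with a two-component normal mixture prior. They studied its consistency under a sparse scaling of the prior, and left open the distribution of the Bayes estimator.

Two cases have since been worked out. \cite{bkmmz} computed the Bayes risk when the coefficients are drawn from a known iid prior. \cite{bcps} and \cite{saenz} allowed the prior to be wrong, provided that it is Gaussian or strongly log-concave. In both cases the answer comes from a scalar problem with normal noise. A mixture prior is usually not log-concave, and real coefficients are not drawn from it. The behaviour of the posterior under a wrong prior is among the open problems listed by \cite{maleki}.

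Replica calculations predict that the scalar description can fail \citep{bereyhi}. Spin glass theory describes such failures through the identities of \cite{gg}, which imply ultrametricity \citep{panchenkoA}. These identities are normally obtained by adding a random perturbation to the log-density. The perturbation preserves the leading order of the marginal likelihood, but it can move the posterior and its mean, so the conclusion does not concern the estimator that is actually computed. \cite{aronow} recently removed the perturbation for mixed even $p$-spin models.

Our main result is that in robust regression no perturbation is needed, for any prior and any covariance of the predictors. The reason is the presence of outliers. Condition one observation on having a huge error, and a predictor vector with a huge projection on the error of one posterior draw. Its score at a second draw then reveals the inner product of the two errors. On the other hand, the observations are exchangeable, so this conditioning cannot change the law of the inner products. Comparing the two facts gives a version of the Ghirlanda--Guerra identities.

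For iid priors we also identify the parameter of the limit law, by a formula of Parisi type. Such formulas were recently obtained for the Ising perceptron \citep[see also][]{openai,chenmourrat} and for non-convex vector spin glasses \citep{chi}. We prove ours by the schemes of \cite{guerra} and \cite{ass}, in the form given by \cite{panchenkoB}, together with a concavity property related to the control representation of \cite{auffinger}.

Section \ref{Sec:General} gives the assumptions and the results for arbitrary priors. Section \ref{Sec:Product} treats iid priors, and Section \ref{Sec:Example} gives examples. Section \ref{Sec:Discuss} discusses what remains open. All proofs are in Section \ref{Sec:Proofs}.

\section{The posterior under an arbitrary prior}
\label{Sec:General}
We observe $Y=X\beta^0+\epsilon$ and let $n\to\infty$. In this section $p=p_n$ is unrestricted. The statistician uses a prior $\Pi_n$ on $\mathbb R^p$ and a working error density proportional to $e^{\ell}$. We assume the following.
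\begin{itemize}
\item[(M1)] The rows $X_i^T$ are iid $N(0,\Sigma)$, with $\Sigma=\Sigma_n$ nonsingular. The errors are iid with law $F$ and independent of $X$. The vector $\beta^0$ is deterministic or independent of $(X,\epsilon)$.
\item[(M2)] The support of $F$ is $\mathbb R$.
\item[(M3)] The function $\ell$ is $L$-Lipschitz and continuously differentiable outside a finite set, and $e^\ell$ is integrable. Either (a) $\ell'$ has different limits at $\pm\infty$, or (b) $-\ell'$ is regularly varying at $+\infty$ with an index $-a<0$.
\end{itemize}
Case (a) includes the Laplace, logistic and Huber likelihoods, and case (b) includes the Student and Cauchy likelihoods. We assume no moments of $F$ and no relation between $F$ and $\ell$.

Write $v=\Sigma^{1/2}(\beta-\beta^0)$ and $Z_i=-\Sigma^{-1/2}X_i$. The residuals are $x_i(v)=\epsilon_i+Z_i^Tv$, and the posterior is proportional to $\exp\{\sum_i\ell(x_i(v))\}\Pi_n(d\beta)$. Let $\beta^1,\beta^2,\dots$ be independent posterior draws, or \emph{replicas}, and let $\la\cdot\ra$ denote the average over them. The Bayes estimator is $\hat\beta=\la\beta\ra$. The \emph{overlaps} and the loss are
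\[
R_{ll'}=v^l\cdot v^{l'},\qquad \cE_n=\|\Sigma^{1/2}(\hat\beta-\beta^0)\|^2=\la R_{12}\ra .
\]
The only condition on the prior is that the posterior does not escape to infinity.
\begin{itemize}
\item[(P1)] For every $\delta>0$, $\ \lim_{T\to\infty}\limsup_n P\bigl(\la\|v\|^2\one\{\|v\|^2>T\}\ra>\delta\bigr)=0$.
\end{itemize}
This holds, for example, if $\|\Sigma^{1/2}\beta\|$ is bounded at $\beta^0$ and on the support of the prior.

The \emph{profile} of a draw records the size of its error and its fit to the data:
\[
\vartheta=(r,\nu)=\Bigl(\|v\|^2,\ \frac1n\sum_{i=1}^n\delta_{(\epsilon_i,Z_i^Tv)}\Bigr).
\]
We call $(R_{ll'},\vartheta^l)_{l,l'\ge1}$ the \emph{array}. Its law includes the randomness of the data.

Let $\cQ_r$ be the set of nondecreasing functions $q:(0,1)\to[0,r]$. It is compact in $L^1$. Let $\zeta_q$ be the law with quantile function $q$. The cascade of \cite{ruelle} is a random probability measure $\cG_q$ on the ball of radius $\sqrt r$ in a Hilbert space. The inner products of an iid sample from it satisfy \eqref{Eq:GG} below with $\zeta^1=\zeta_q$. This property characterizes their joint law, and that law is continuous in $q$ \citep[Section 2.4]{panchenkoB}. If $q$ is constant, $\cG_q$ is a point mass.

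\begin{theorem}
\label{Thm:Main}
Assume (M1)--(M3) and (P1). The laws of the array are tight. Consider any subsequential limit, and let $\zeta^1$ be the conditional law of $R_{12}$ given $\vartheta^1$.
\begin{itemize}
\item[(a)] For every $m$, given $(R_{ll'},\vartheta^l)_{l,l'\le m}$,
\begin{equation}
\label{Eq:GG}
R_{1,m+1}\sim\frac1m\Bigl(\zeta^1+\sum_{l=2}^m\delta_{R_{1l}}\Bigr).
\end{equation}
\item[(b)] Almost surely, $R_{12}\ge0$ and $R_{12}\ge\min(R_{13},R_{23})$.
\item[(c)] Suppose that $\vartheta^1=\vartheta^2$ almost surely, and let $q$ be the quantile function of $\zeta^1$. Given the common profile, the off-diagonal overlaps are those of a sample from $\cG_q$. Along the subsequence,
\begin{equation}
\label{Eq:Loss}
\cE_n\xrightarrow{d}\Bigl\|\int u\,\cG_q(du)\Bigr\|^2 .
\end{equation}
Given $q$, this limit has mean $\int q$ and variance $\frac13\{\int q^2-(\int q)^2\}$.
\end{itemize}
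\end{theorem}

By (b), the relation $R_{ll'}\ge c$ splits the posterior into clusters, which are nested as $c$ grows. Equation \eqref{Eq:GG} is the urn of \cite{blackwell}. Given its profile, the overlaps of one draw with the others are therefore a sample from a Dirichlet process with base measure $\zeta^1$. In particular, the mass of its cluster is $\mathrm{Beta}(1-m_c,m_c)$, where $m_c=\zeta^1([0,c))$. When $0<m_c<1$ the reciprocal of this mass has infinite mean, and so does the number of clusters. Hence no prior produces a limit with two separated modes, or with any other bounded number of them except one.

When the model is correct there is a single mode.

\begin{theorem}
\label{Thm:Correct}
Assume (M1) and (M3). Suppose that $\beta^0\sim\Pi_n$, that $F$ has density proportional to $e^\ell$, and that $\|\Sigma^{1/2}\beta^0\|^2$ is uniformly integrable. Then each of $\cE_n$, $R_{12}$ and $R_{11}/2$ equals
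\[
\la\|\Sigma^{1/2}(\beta-\hat\beta)\|^2\ra+o_p(1).
\]
\end{theorem}

The equality of the expectations is elementary. The theorem says that the posterior variance tracks the \emph{realized} loss. It covers hierarchical priors that change with $n$, and it holds also at phase transitions. Related concentration results assume iid coefficients and add side information to the data \citep{barbierpanchenko}.

\section{A Bayesian model with independent coefficients}
\label{Sec:Product}
We now identify $q$ under the following assumption.
\begin{itemize}
\item[(P2)] We have $\Sigma=I$, $p/n\to\kappa\in(0,\infty)$, and $\ell$ is concave. Under the prior the $\sqrt p\beta_j$ are iid with law $\pi$, where $\int e^{cb^2}\pi(db)<\infty$ for some $c>0$. The vector $\beta^0$ is deterministic, and the empirical law of the $\sqrt p\beta_j^0$ converges to a law $G$ in the Wasserstein distance $W_2$.
\end{itemize}
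Every finite normal mixture $\pi$ is allowed, and $G$ need not be related to $\pi$. Put $\alpha=1/\kappa$ and $D=\alpha L^2$. Throughout, $z$ is standard normal, $\epsilon\sim F$ and $B\sim G$.

For $q\in\cQ_r$ write $\zeta(t)=\zeta_q([0,t])$. For a Lipschitz function $f$, let $\Phi=\Phi_{r,q}[f]$ solve
\[
\partial_t\Phi+\tfrac12\bigl(\Phi_{xx}+\zeta(t)\Phi_x^2\bigr)=0,\qquad \Phi(r,\cdot)=f .
\]
On an interval $[t,t']$ where $\zeta=m$, this means that $\Phi(t,x)=m^{-1}\log Ee^{m\Phi(t',x+\sqrt{t'-t}\,z)}$, read as a plain expectation if $m=0$. The solution is nondecreasing in $\zeta$ and Lipschitz in $q\in L^1$, which defines it for all $q$ \citep{guerra}. The likelihood and the prior enter through
\begin{align*}
V(r,q)&=E\bigl\{\Phi_{r,q}[\ell](0,\epsilon)-\ell(\epsilon)\bigr\},\\
\Psi(h,\lambda)&=E\,\Phi_{D,h}[f_B](0,0),\qquad f_B(x)=\log\int e^{x(b-B)+(\lambda-D)(b-B)^2/2}\pi(db).
\end{align*}
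Here $\Psi\in(-\infty,\infty]$ is the increasing limit of the values obtained by restricting the integral to $|b|\le K$. Define
\begin{align}
\label{Eq:A}
\cA(r,h)&=\max_{q\in\cQ_r}\Bigl\{\alpha V(r,q)+\frac12\int_0^1hq\Bigr\},\\
\label{Eq:P}
\cP(r)&=\inf_{h\in\cQ_D,\ \lambda\in\mathbb R}\Bigl\{\Psi(h,\lambda)-\frac{\lambda r}2+\cA(r,h)\Bigr\}.
\end{align}
The normalized marginal likelihood is $\cZ_n=\int\exp\{\sum_i[\ell(x_i(v))-\ell(\epsilon_i)]\}\,d\Pi_n$.

\begin{theorem}
\label{Thm:Formula}
Assume (M1)--(M3) and (P2). Then (P1) holds and $p^{-1}\log\cZ_n\xrightarrow{p}\max_{r\ge0}\cP(r)$.

Suppose that $\cP$ has a unique maximizer $r$. If $r=0$, then $\cE_n\xrightarrow{p}0$. If $r>0$, let $h^*$ be a limit point of the $h$-components of a minimizing sequence in \eqref{Eq:P}. The maximizer $q$ in $\cA(r,h^*)$ is unique and does not depend on the choice of $h^*$. We have $R_{11}\xrightarrow{p}r$, the off-diagonal overlaps converge in law to those of $\cG_q$, and \eqref{Eq:Loss} holds along the full sequence.
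\end{theorem}

To describe a single coefficient, take $\Phi=\Phi_{r,q}[\ell]$ and a Brownian motion $W$, and let
\begin{equation}
\label{Eq:SDE}
d\xi_t=\zeta(t)M_t\,dt+dW_t,\quad \xi_0=\epsilon,\quad M_t=\Phi_x(t,\xi_t),\quad \gamma(t)=EM_t^2 .
\end{equation}
The law of $\xi_r$ is the limiting law of the residuals. With $f_r$ its continuous density, put
\[
h=\alpha\,\gamma\circ q,\qquad \lambda=\alpha\Bigl(\gamma(r)+\int f_r\,d\ell'\Bigr).
\]

\begin{theorem}
\label{Thm:Coord}
In Theorem \ref{Thm:Formula}, suppose that the maximizer is unique and positive. Let $J$ be uniform on $\{1,\dots,p\}$, and let $\mu_n$ be the posterior law of $\sqrt p\beta_J$. Then
\[
\bigl(\sqrt p\beta^0_J,\ \mu_n,\ \sqrt p\hat\beta_J\bigr)\xrightarrow{d}\Bigl(B,\ \mu,\ \int b\,\mu(db)\Bigr),
\]
where
\begin{equation}
\label{Eq:Marginal}
\mu(db)\propto\pi(db)\int\exp\Bigl\{(b-B)g(u)+\tfrac12(\lambda-\|u\|^2)(b-B)^2\Bigr\}\cG_h(du).
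\end{equation}
Here $g$ is the centered Gaussian process with covariance $u\cdot u'$, and $B$, $g$, $\cG_h$ are independent.
\end{theorem}

\section{Example}
\label{Sec:Example}
Suppose first that $q$ is constant. Then $\cG_h$ is a point mass, and $A=h-\lambda$ is positive, being $\alpha$ times the mean curvature of $-\Phi(q,\cdot)$ at $\xi_q$. Formula \eqref{Eq:Marginal} becomes the posterior from one observation $y=B+\sqrt h\,z/A$, treated as if its noise variance were $1/A$. For the mixture $\pi=\sum_{k=1}^2w_kN(0,\delta_k^2)$ we get
\[
\sqrt p\hat\beta_J\xrightarrow{d}\sum_{k=1}^2w_k(y)\frac{A\delta_k^2}{1+A\delta_k^2}\,y,
\]
where $w_k(y)$ is proportional to $w_k$ times the $N(0,\delta_k^2+1/A)$ density at $y$. This is the form that \cite{saenz} found for log-concave priors.

That form can fail even when the likelihood is correct and there are many observations per predictor. We show this for a mixture with two degenerate components.

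\begin{proposition}
\label{Prop:Example}
Let $\ell(x)=-|x|$, let $F$ be the standard Laplace law, and take $\pi=(\delta_{-1}+\delta_1)/2$ and $\beta^0=0$. Then $r=1$ is the unique maximizer of $\cP$. For all sufficiently small $\kappa$ the function $q$ is not constant, so $\cE_n$ has a nondegenerate limit law.
\end{proposition}

\section{Discussion}
\label{Sec:Discuss}
The loss of a convex M-estimator has a deterministic limit in the proportional regime. For the Bayes estimator of Section \ref{Sec:Product}, this is true exactly when $q$ is constant. The limiting squared distance between two draws is $2(r-R_{12})$, so the two cases can be told apart from posterior draws, without knowing $\beta^0$.

The results have several limits. Parts (a) and (b) of Theorem \ref{Thm:Main} hold for every prior satisfying (P1), but the explicit law in (c) requires equal profiles. We do not know whether different profiles can coexist. Theorems \ref{Thm:Formula} and \ref{Thm:Coord} exclude this by assuming a unique maximizer, much as the earlier results assume a unique solution of their equations. They also keep $\pi$ fixed, so they do not give finer asymptotics under the sparse scaling of \cite{nevo}. The scale of the likelihood is fixed throughout. Finally, the proofs use the bounded score and do not cover the Gaussian likelihood.

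\section{Proofs}
\label{Sec:Proofs}
\subsection{Preliminaries}
We use three facts repeatedly.

(F1) \emph{Averages are continuous in the law of the replicas.} Let $f_n$ be a function of the data and of a block of replicas, with $\sup_nE\la f_n^2\ra<\infty$. Then $\la f_n\ra$ differs from the mean of $f_n$ over $k$ disjoint blocks by $O(k^{-1/2})$ in $L^2$. If the values of $f_n$ on all blocks converge jointly in law, $\la f_n\ra$ therefore converges jointly with them. Now let $f_n=e^{H_n}$ with $\sup_nE\la e^{2|H_n|}\ra<\infty$. The law of the replicas after reweighting by $e^{H_n}$ then converges. So does $E\log\la e^{H_n}\ra$, because $-\la|H_n|\ra\le\log\la e^{H_n}\ra\le\la e^{H_n}\ra$. This applies to adding an observation, since the $Z_n^Tv^l$ are Gaussian with covariance $R_{ll'}$ before reweighting.

(F2) \emph{Lipschitz tilts.} Multiply a standard normal density on $\mathbb R$ or $\mathbb R^2$ by the exponential of a Lipschitz function, and normalize. The result is at most $Ce^{-\|t\|^2/4}$ and is $C$-Lipschitz, where $C$ depends only on the Lipschitz constant.

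(F3) \emph{Representation.} Let $\|v\|^2\le T$. A limit array is generated by an iid sample $(u^l,\vartheta^l)$ from a random measure $\cG$, with $u^l$ in a Hilbert space and $R_{ll'}=u^l\cdot u^{l'}$ for $l\ne l'$. This is the Dovbysh--Sudakov theorem \citep[Theorem 1.7]{panchenkoB}, applied after replacing $R_{ll}$ by a Borel code of $\vartheta^l$ in $[T,T+1]$. Positive semidefiniteness of the original array gives $\|u^l\|^2\le r^l$.

Given such a $\cG$, attach an independent $z$ to each replica and set
\[
U=g(u)+\sqrt{r-\|u\|^2}\,z .
\]
Integrals against $\cG$ will include $z$. Let $P^e$ be the law of replicas drawn from $\cG$ reweighted by $e^{\ell(e+U)}$, averaged over $\cG$ and $g$. It describes the addition of an observation with error $e$. Write $\psi^l=\ell'(e+U^l)$. For a bounded function $f$ of $m$ replicas, $E^ef$ is continuous in $e$. Outside a finite set of $e$,
\begin{equation}
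\label{Eq:Deriv}
\frac d{de}E^ef=E^e\Bigl[f\Bigl(\sum_{l=1}^m\psi^l-m\psi^{m+1}\Bigr)\Bigr].
\end{equation}

\subsection{Lemma \ref{Lem:Outlier}: Presentation and proof}
Call $\cG$ \emph{balanced} if the array has the same law $\PP$ under every $P^e$, and if under every $P^e$ it is conditionally independent of $U^1$ given $\vartheta^1$.

In case (a) of (M3), let $c\ne0$ be a number that is not an atom of $R_{12}$, and put
\[
\chi_c(x)=\ell'(-\infty)\one\{x\le c\}+\ell'(\infty)\one\{x>c\},\qquad b_t=1 .
\]
In case (b), let $c<-T-1$, and put $\chi_c(x)=(x-c)^{-a}$ and $b_t=1/\ell'(t)$. In both cases the functions $\chi_c$ determine finite signed measures on $[-T,T]$. In case (b) this follows by expanding in powers of $1/c$.

\begin{lemma}
\label{Lem:Outlier}
Let $\cG$ be balanced, $\delta>0$, $e=-ct$, and
\[
\phi_t=\one\{r^1\ge\delta\}\,\frac{\one\{0\le U^1-tr^1\le1\}}{P^e(0\le U^1-tr^1\le1\mid\vartheta^1)} .
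\]
For every bounded function $f$ of finitely many entries of the array and every $l\ge2$,
\[
\lim_{t\to\infty}b_tE^e[f\phi_t\psi^l]=\EE\bigl[f\chi_c(R_{1l})\one\{r^1\ge\delta\}\bigr].
\]
\end{lemma}
\begin{proof}
By balance, under the measure $\phi_t\,dP^e$ the array has law $\PP$ restricted to $\{r^1\ge\delta\}$, for every $t$.

Put $\Gamma=U^l-R_{1l}U^1/r^1$. Before reweighting, and given $\cG$ and the two sampled points, $\Gamma$ is Gaussian with variance at most $T$ and is independent of $U^1$. If the variance is positive, let $\Gamma_0$ be its standardization. Every value of $U$ is a multiple of $\Gamma_0$, with coefficient at most $\sqrt T$ in absolute value, plus a term independent of $\Gamma_0$. The log-weight
\[
\ell(e+U^1)+\ell(e+U^l)-2\log\int e^{\ell(e+U)}d\cG
\]
is therefore $4L\sqrt T$-Lipschitz in $\Gamma_0$. By (F2), $\Gamma$ has Gaussian tails under $P^e$ given $(\vartheta^1,U^1)$, uniformly in $e$ and in the conditioning values.

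Where $\phi_t>0$ we have
\[
e+U^l=t(R_{1l}-c)+\Gamma+O(\sqrt{T/\delta}).
\]
Hence $E^e[\phi_t|b_t\psi^l-\chi_c(R_{1l})|]\to0$. In case (a) this is bounded convergence. In case (b) we use the uniform convergence theorem for regularly varying functions on $\{|\Gamma|\le t/2\}$. The complement contributes $O(|b_t|e^{-c't^2})\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{Thm:Main}}
Conditioning the posterior on $\|v\|^2\le T$ gives the posterior for another prior on $v$, still independent of $(Z,\epsilon)$. By (P1), the law of $m$ replicas changes by an amount in total variation that vanishes as $n\to\infty$ and then $T\to\infty$. Tightness and (b) survive such an approximation. So does (a), because conditional expectations of bounded functions are $L^1$-continuous in total variation. We may thus assume $\|v\|^2\le T$. By (F2), $E\la(Z_n^Tv)^2\ra$ is bounded, so the profiles are tight.

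\emph{Part (a).} Pass to a further subsequence along which the array built from the first $n-1$ observations converges, and let $\cG$ represent the limit. The last observation changes each profile by $O(1/n)$. By (F1), the joint law of $\epsilon_n$, the full array and $(Z_n^Tv^l)_l$ converges to $F(de)P^e$.

We claim that $\cG$ is balanced. The observations are exchangeable. Thus, for a bounded continuous function $f$ of the array and a bounded continuous $b$,
\[
E\la f\,b(\epsilon_n,Z_n^Tv^1)\ra=E\Bigl\la f\int b\,d\nu^1\Bigr\ra .
\]
In the limit this says that
\begin{equation}
\label{Eq:Cond}
(e,U^1)\text{ has law }\nu^1\text{ given the array.}
\end{equation}
The first marginal of $\nu^1$ is $F$, so $e$ is independent of the array.

Now let $f$ be a bounded measurable function of the array of $m$ replicas, and put $f^\circ=f-\EE[f\mid\vartheta^1]$. By \eqref{Eq:Cond}, for every bounded $\phi=\phi(\vartheta^1,U^1)$,
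\begin{equation}
\label{Eq:Balance}
E^ef=\EE f,\qquad E^e[f^\circ\phi]=0
\end{equation}
for $F$-almost every $e$. Continuity and (M2) extend \eqref{Eq:Balance} to all $e$, which proves the claim.

Differentiate the second identity using \eqref{Eq:Deriv}. The term with $\psi^1$ vanishes, since $\phi\psi^1$ is again a function of $(\vartheta^1,U^1)$. Hence
\[
E^e\Bigl[f^\circ\phi\Bigl(\sum_{l=2}^m\psi^l-m\psi^{m+1}\Bigr)\Bigr]=0 .
\]
This extends to integrable $\phi$. Take $\phi=\phi_t$, apply Lemma \ref{Lem:Outlier}, and let $\delta\to0$. For every bounded measurable $\chi$ we obtain
\[
\EE\Bigl[f^\circ\Bigl(\sum_{l=2}^m\chi(R_{1l})-m\chi(R_{1,m+1})\Bigr)\Bigr]=0 .
\]
The event $r^1=0$ contributes nothing, because the expression in parentheses is constant there. Given $\vartheta^1$, that expression has mean $-\zeta^1(\chi)$. Substituting the definition of $f^\circ$ gives \eqref{Eq:GG}.

\emph{Part (b).} We follow the argument of \cite{panchenkoA}, and check that it allows the base measure to depend on the replica. Let $\cG$ now represent $\PP$, and let $\zeta^l$ be the analogue of $\zeta^1$ for replica $l$. Fix $m\ge2$ and a point $(a_{ll'})_{l<l'\le m}$ in the support of the off-diagonal overlaps. Put $a^*=\max_{l<m}a_{lm}$. We claim that the support for $m+1$ replicas contains an extension with
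\begin{equation}
\label{Eq:Dup}
a_{l,m+1}=a_{lm}\quad(l<m),\qquad a_{m,m+1}\le a^* .
\end{equation}

Let $\Omega$ be the event that $|R_{ll'}-a_{ll'}|<\delta$ for all $l<l'\le m$. Let $\chi=\one_{[a^*+\delta,\infty)}$, $\chi_m=\zeta^m(\chi)$, and $\chi_l=\chi(R_{ml})$ for $l\ne m$. The function
\[
I(t)=\EE\Bigl[\one_\Omega\,e^{t\sum_{l\le m}\chi_l}\Bigl(\int e^{t\chi(u\cdot u^m)}d\cG\Bigr)^{-m}\Bigr]
\]
is real analytic, and
\[
I^{(k)}(0)=\EE\Bigl[\one_\Omega\prod_{j=m}^{m+k-1}\Bigl(\sum_{l\le j}\chi_l-j\chi_{j+1}\Bigr)\Bigr].
\]
By (a), the last factor has mean zero given the array of the first $m+k-1$ replicas. Thus $I(t)=\PP(\Omega)>0$ for all $t$.

Let $C=\{u:|u\cdot u^l-a_{lm}|<\delta\text{ for }l<m\}$. Suppose that $\Omega\cap\{u^{m+1}\in C,\ R_{m,m+1}<a^*+\delta\}$ is a null event. On $\Omega$, the integral in $I(t)$ is then at least $\max(1,e^t\cG(C))$ for $t>0$, and $\chi_l=0$ for $l<m$. Therefore
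\[
\PP(\Omega)\le\EE\bigl[\one_\Omega\,e^{-t(1-\chi_m)}/\cG(C)\bigr].
\]
Integrating over $u^m$ shows that $\EE[\one_\Omega/\cG(C)]\le1$. Also $\chi_m<1$ almost surely on $\Omega$, since $R_{m1}$ has conditional law $\zeta^m$. The right side tends to zero as $t\to\infty$, a contradiction. Letting $\delta\to0$ and using compactness proves \eqref{Eq:Dup}.

If $a_{12}<0$ were in the support, repeated use of \eqref{Eq:Dup} would give arbitrarily many bounded vectors with inner products at most $a_{12}$. This is impossible. Suppose next that $a_{12}<a_{13}\le a_{23}$ is in the support. Duplicate each of the three points into a group of $k$ vectors. Inner products between groups are unchanged, and those within groups are at most $a_{23}$. The group means then satisfy $\|\bar u^2-\bar u^3\|^2=O(1/k)$. Hence $a_{13}-a_{12}=\bar u^1\cdot(\bar u^3-\bar u^2)\to0$, a contradiction.

\emph{Part (c).} Given the common profile, \eqref{Eq:GG} holds with a deterministic base measure, which characterizes the cascade. Applying (F1) to $\la R_{12}\ra$ gives \eqref{Eq:Loss}, and (P1) removes the truncation. Two uses of \eqref{Eq:GG} give, conditionally on $q$,
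\[
\EE R_{12}R_{13}=\tfrac12\Bigl(\int q\Bigr)^2+\tfrac12\int q^2,\qquad
\EE R_{12}R_{34}=\tfrac13\Bigl(\int q\Bigr)^2+\tfrac23\,\EE R_{12}R_{13}.
\]
The variance formula follows. \qed

\subsection{Proof of Theorem \ref{Thm:Correct}}
Given the data, $\beta^0,\beta^1,\dots$ are iid. Let $d_{ll'}=\|\Sigma^{1/2}(\beta^l-\beta^{l'})\|^2$. It suffices to show that $d_{01}-d_{02}\xrightarrow{p}0$. Indeed, exchangeability and uniform integrability then give $d_{ll'}-\la d_{12}\ra\to0$ in $L^1$ for all $l\ne l'$. The theorem follows because $R_{11}=d_{01}$, $R_{12}=(d_{01}+d_{02}-d_{12})/2$, and the posterior variance is $\la d_{12}\ra/2$.

By approximation in total variation we may assume that $\|\Sigma^{1/2}\beta\|$ is bounded under the prior. Take $\cG$ as in the proof of Theorem \ref{Thm:Main}(a), and put $s(\vartheta)=\int\ell'(e)\ell'(e+y)\,\nu(de,dy)$. By \eqref{Eq:Balance} and \eqref{Eq:Deriv}, $E^e[s(\vartheta^1)(\psi^1-\psi^2)]=0$. Multiply by $\ell'(e)$, integrate against $F$, and use \eqref{Eq:Cond} for both replicas. This gives
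\[
\EE\bigl[s(\vartheta^1)\{s(\vartheta^1)-s(\vartheta^2)\}\bigr]=0,
\]
so $s(\vartheta^1)=s(\vartheta^2)$ almost surely.

Thus the score overlaps $S_{ll'}=n^{-1}\sum_i\ell'(x_i(v^l))\ell'(x_i(v^{l'}))$, with $v^0=0$, satisfy $S_{01}-S_{02}\xrightarrow{p}0$. By exchangeability, $S_{12}-S_{56}\xrightarrow{p}0$. The posterior covariance between $v$ and the last score therefore satisfies
\begin{equation}
\label{Eq:Cov}
E\|\Cov(v,\ell'(x_n))\|^2=E\la S_{12}\,(v^1-v^3)\cdot(v^2-v^4)\ra\to0 .
\end{equation}
In the limit, $E^e[\phi(\vartheta^1,U^1)(R_{12}-R_{13})\psi^2]=0$ for almost every $e$, and by continuity for all $e$ outside a finite set. Lemma \ref{Lem:Outlier} gives $\EE[(R_{12}-R_{13})R_{12}]=0$. So $R_{12}=R_{13}$ almost surely, and $\cG$ is carried by a single vector $u$.

The computation \eqref{Eq:Cov} also holds with $\|v\|^2$ in place of $v$. It shows that the mean $\bar r$ of $r$ under the reweighted measure almost surely does not depend on $e$. That is,
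\[
\int(r-\bar r)\,e^{\ell(x+\sqrt{r-\|u\|^2}\,z)}\,d\cG=0\qquad\text{for all }x.
\]
The Fourier transform of $e^\ell$ does not vanish near zero. Hence $\int(r-\bar r)e^{-rt^2/2}d\cG=0$ for small $t$, and $r$ is constant under $\cG$. This is the statement $d_{01}-d_{02}\xrightarrow{p}0$. \qed

\subsection{Lemmas \ref{Lem:Concave} and \ref{Lem:Scores}: Presentation and proofs}
From now on $\ell$ is concave.

\begin{lemma}
\label{Lem:Concave}
Let $r>0$. Equation \eqref{Eq:SDE} has a unique solution, and $M$ is a martingale with $M_r=\ell'(\xi_r)$. The function $\gamma$ is continuous, strictly increasing and at most $L^2$. It depends continuously on $q$ in the uniform norm. For all $q,q'\in\cQ_r$,
\begin{align}
\label{Eq:Ito}
V(r,q)&=E[\ell(\xi_r)-\ell(\epsilon)]-\frac12\int_0^r\zeta\gamma\,dt,\\
\label{Eq:Concave}
V(r,q')&\le V(r,q)-\frac12\int_0^1\int_{q(s)}^{q'(s)}\gamma(t)\,dt\,ds .
\end{align}
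In particular, $V(r,\cdot)$ is strictly concave, and $q$ attains $\cA(r,\alpha\gamma\circ q)$.
\end{lemma}
\begin{proof}
Let $q$ be a step function. Then $\Phi(t,\cdot)$ is $L$-Lipschitz, and it is concave by Pr\'ekopa's theorem. Its $x$-derivatives are bounded for $t$ away from $r$. Put $A_t=-\Phi_{xx}(t,\xi_t)\ge0$. It\^o's formula gives \eqref{Eq:Ito}, and it shows that $dM=-A\,dW$ and that $A$ has drift $\zeta A^2$. So $A$ is a nonnegative submartingale. Starting the diffusion at $(t,x)$ yields
\begin{equation}
\label{Eq:Second}
(r-t)\,\Phi_{xx}(t,x)^2\le L^2 .
\end{equation}

Let $\xi'$, $M'$, $\zeta'$ correspond to a step function $q'$, with the same $W$ and $\epsilon$. By concavity,
\[
\ell(\xi'_r)\le\ell(\xi_r)+M_r\int_0^r(\zeta'M'-\zeta M)\,dt .
\]
The martingale property and \eqref{Eq:Ito} give
\[
V(r,q')-V(r,q)\le\frac12\int_0^r(\zeta'-\zeta)\gamma\,dt-\frac12E\int_0^r\zeta'(M-M')^2dt,
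\]
which implies \eqref{Eq:Concave}.

If $q_k\to q$, the functions $\Phi$ converge uniformly. By \eqref{Eq:Second}, so do their derivatives for each $t<r$. The Lipschitz constant $L/\sqrt{r-t}$ of the drift is integrable, so Gronwall's lemma gives existence, uniqueness and convergence of the diffusions. By Girsanov's theorem, $\xi_{t'}$ has a positive density given the past at any time $t<t'$. The martingales thus converge, including at $t=r$. The monotone functions $\gamma$ converge pointwise to a continuous limit, and hence uniformly. This extends the statements above to all $q$.

Finally, suppose that $\gamma(t)=\gamma(t')$ with $t<t'<r$. Then $M_t=M_{t'}$, so $\Phi(t',\cdot)$ is affine. This is impossible, because $\Phi(t',\cdot)-\ell$ is bounded and $\ell(\pm\infty)=-\infty$.
\end{proof}

We need the following standard properties of cascades \citep[Sections 2.3 and 4.1--4.2]{panchenkoB}; see also \cite{bolthausen}. For a step function $q$, the measure $\cG_q$ is carried by the leaves of a tree, with weights whose law depends only on the jump points of $q$. The field $g$ is a sum of independent increments along the path from the root.

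(C1) We have $E\log\int e^{f(x+U)}d\cG_q=\Phi_{r,q}[f](0,x)$. For a product of such factors, with independent fields on the same tree, the values add.

(C2) After reweighting by such a product, the level at which two replicas separate keeps its law. Given this level, the different fields are independent. For a factor $e^{\ell(e+U)}$ and given $R_{12}=t$, the values $e+U^1$ and $e+U^2$ are the endpoints of two copies of \eqref{Eq:SDE} started at $e$. The copies coincide until time $t$ and are conditionally independent afterwards.

(C3) The level of separation also keeps its law under any positive integrable weight that is a fixed function of the increments along the path. Given the increments at the root, the log-normalizer then has variance at most a constant depending only on the jump points.

By (F1) and Lemma \ref{Lem:Concave}, (C1) and the consequences of (C2) used below extend to all $q$. We also recall the usual perturbation. It will be used only to compute marginal likelihoods.

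(C4) Consider a random measure on $\{\|v\|^2\le T\}$ with total mass $\cZ$, and let $s_N=N^{2/5}$. Add $s_N\sum_{k\ge0}2^{-k}\omega_kg_k(v)$ to its log-density. Here $g_0=s_N\|v\|^2/T$, and the $g_k$, $k\ge1$, are independent Gaussian fields with covariance $(v\cdot v'/T)^k$. This changes $E\log\cZ$ by $O(s_N^2)=o(N)$. Suppose that $\Var\log\cZ=O(N)$ uniformly in $\omega_k\in[0,3]$. Then, for $\omega_k$ iid uniform on $[1,2]$ and for each $k$,
\[
E_\omega E\la|g_k-E\la g_k\ra|\ra=O(N^{1/4})=o(s_N).
\]
This is Theorem 3.3 of \cite{panchenkoB}. Its proof uses only the convexity of $\log\cZ$ in $\omega_k$, the variance bound, and the bound $O(s_N^2)$ on the mean derivative. Call a sequence of values of $\omega$ \emph{good} if these errors are $o(s_N)$ along it. The case $k=0$ then makes $\|v\|^2$ concentrate, and Gaussian integration by parts for $k\ge1$ gives \eqref{Eq:GG}. So along a good sequence, every limit of the overlaps is a cascade with a constant diagonal.

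\begin{lemma}
\label{Lem:Scores}
Consider a posterior with bounded $\|v\|$ and with $n\sim\alpha N$ observations. Suppose that its overlaps, after removal of two observations, converge to those of $\cG_q$ with diagonal $r>0$. Put $S_{ll'}=N^{-1}\sum_i\ell'(x_i(v^l))\ell'(x_i(v^{l'}))$. Then, in probability,
\[
S_{12}-\alpha\gamma(R_{12})\to0,\qquad S_{11}\to\alpha\gamma(r),\qquad \frac1N\sum_i\phi(x_i(v))\to\alpha E\phi(\xi_r)
\]
for bounded continuous $\phi$. The same holds for a Poisson$(\alpha N)$ number of observations if the overlaps of the posterior itself converge, and also for $r=0$ if $\ell$ is smooth.
\end{lemma}
\begin{proof}
Expand the second moment of each difference. By symmetry, or by Mecke's formula in the Poisson case, each term is, up to $O(1/N)$, an average after reweighting by at most two new observations. By (F1) it converges to the same average for $\cG_q$. By (C2) the two observations are independent given $R_{12}$, and each residual has the law of $\xi_r$. The martingale property gives $E[\psi^1\psi^2\mid R_{12}]=\gamma(R_{12})$. All three second moments therefore vanish.
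\end{proof}

\subsection{Proof of Theorem \ref{Thm:Formula}}
Put $w_0(e,y)=\ell(e+y)-\ell(e)$.

\emph{Step 1: reductions.} With probability tending to one, $|\sum_iw_0(\epsilon_i,Z_i^Tv)|\le Cp\|v\|$ for all $v$. Also $\int e^{c'p\|v\|^2}d\Pi_n\le e^{Cp}$ for some $c'>0$. Hence $\cZ_n\ge e^{-C'p}$ by Jensen's inequality. For large $T$, the region $\|v\|^2>T$ contributes at most $e^{-c'pT/2}$, even with an extra factor $\|v\|^2$. This proves (P1).

When $\|v\|$ is bounded, adding an observation changes the log-normalizer by $O(1)$ in $L^2$. The log-normalizer thus has variance $O(n)$ by the Efron--Stein inequality, and $n$ may be replaced by a Poisson$(\alpha p)$ number.

Moving $\beta^0$ by a vector $\Delta$ changes the exponent by at most $L\sum_i|Z_i^T\Delta|$, uniformly in $\beta$. After permuting coordinates, we may therefore replace $\sqrt p\beta^0$ by an iid sample from $G$ at a cost $o_p(p)$.

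The function $\cP$ is upper semicontinuous. Moreover,
\[
V(r,q)\le E\min\{\log2+L^2r/2,\ \max\ell-\ell(\epsilon)\}=o(r).
\]
Taking $h=0$ and a small $\lambda>0$ shows that $\cP(r)\to-\infty$ as $r\to\infty$. So the maximum of $\cP$ is attained.

\emph{Step 2: upper bound.} Let $w=w_0+\phi$, with $\phi$ bounded and Lipschitz. Put $V_w(r,q)=E\log\int e^{w(\epsilon,U)}d\cG_q$, which is continuous by (F1), and define $\cA_w$ as in \eqref{Eq:A}. Let $\cZ_w(I)$ be the marginal likelihood with $w$ in place of $w_0$, restricted to $\|v\|^2\in I=[r-\delta,r+\delta]\cap[0,\infty)$. We claim that
\begin{equation}
\label{Eq:Upper}
\frac1p\log\cZ_w(I)\le\Psi(h,\lambda)-\frac{\lambda r}2+\frac{|\lambda|\delta}2+\sup_{r'\in I}\cA_w(r',h)+o_p(1).
\end{equation}
Since $\Psi$ is nonincreasing in $h$ and $\cA_w$ is continuous, approximation from above reduces the claim to step functions $h$. Condition on the iid true coefficients. Let $g^1,\dots,g^p$ be independent copies of $g$, and consider the measure
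\[
\exp\Bigl\{\sum_{i\le n_t}w(\epsilon_i,Z_i^Tv)+\sqrt{(1-t)p}\sum_jg^j(u)v_j-\frac{1-t}2\,p\,h(1^-)\|v\|^2\Bigr\}\one_I(\|v\|^2)\,d\Pi_n\,d\cG_h ,
\]
where $n_t$ is Poisson$(t\alpha p)$. Perturb it as in (C4), with $N=p$. The variance condition holds by (C3) and the Gaussian and Poisson Poincar\'e inequalities. Let $p\,\mathcal F(t)$ be the expected log-normalizer. Then
\[
\mathcal F'(t)=\alpha E\log\la e^{w(\epsilon,Z^Tv)}\ra_t+\tfrac12E\la R_{12}\,u^1\cdot u^2\ra_t ,
\]
where $(\epsilon,Z)$ is a new observation.

Along a good sequence, the overlaps of $v$ have subsequential limits $\cG_q$ with diagonal $r'\in I$. The first term then tends to $\alpha V_w(r',q)$. By (C3), $u^1\cdot u^2$ has law $\zeta_h$. The rearrangement inequality thus bounds the limit of the second term by $\frac12\int hq$. Since $\mathcal F'$ is bounded,
\[
\limsup E_\omega[\mathcal F(1)-\mathcal F(0)]\le\sup_{r'\in I}\cA_w(r',h).
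\]
At $t=0$, remove the perturbation and bound $\one_I$ by $\exp\{p\lambda(\|v\|^2-r)/2+p|\lambda|\delta/2\}$. The integral factorizes over the coordinates. Now (C1) and the law of large numbers give \eqref{Eq:Upper}.

Take $w=w_0$ and use a finite cover by such intervals. For every compact set $I$, we get $p^{-1}\log\cZ_{w_0}(I)\le\max_I\cP+o_p(1)$.

\emph{Step 3: lower bound.} Convolving $\ell$ with a narrow normal density preserves concavity and the Lipschitz constant, and changes both sides of the formula by little. So assume that $\ell''$ and $\ell'''$ are bounded. Then $\cA(r,h)$ is Lipschitz in $r$, uniformly in $h\in\cQ_D$. Indeed, extending the horizon by $\delta$ changes $\Phi$ by $O(\delta)$, and so does lowering $q$ by at most $\delta$.

Fix $r_0\ge0$ and large $K$ and $\Lambda$. Restrict $\pi$ to $[-K,K]$ without normalizing. Let the $B_j$ be iid from $G$, clipped to $[-K,K]$, and let $\Psi_K$ be the resulting version of $\Psi$. Put $k(x)=\Lambda(x-r_0)^2$, $\sigma_j=b_j-B_j$ and $R_{ll'}=\sigma^l\cdot\sigma^{l'}/N$. Define
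\[
\tilde\cZ_N=\int\exp\Bigl\{\sum_{i\le n_N}w_0\bigl(\epsilon_i,Z_i^T\sigma/\sqrt N\bigr)-Nk(R_{11})\Bigr\}\prod_{j\le N}\pi(db_j),
\]
with $n_N$ Poisson$(\alpha N)$ and with the perturbation (C4). Since $k\ge0$, a lower bound on $\liminf N^{-1}E\log\tilde\cZ_N$ also applies without the penalty. This lower limit is at least that of the increments $E\log\tilde\cZ_{N+1}-E\log\tilde\cZ_N$.

We compare both terms with the $N$-dimensional system in which $\sqrt N$ is replaced by $\sqrt{N+1}$. Write $\la\cdot\ra$ for its average and $x_i$ for its residuals.
\begin{itemize}
\item The system of size $N+1$ has a new coordinate $\tau=b-B$. It adds $\eta_i\tau/\sqrt{N+1}$ to each $x_i$, with $\eta_i$ iid standard normal. It has Poisson$(\alpha)$ new observations. Its penalty is larger by $k(R_{11})+k'(R_{11})(\tau^2-R_{11})+O(1/N)$. The mean and covariance of its perturbation differ by $O(s_N^2/N)$, which is negligible by Gaussian interpolation.
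\item The system of size $N$ adds, in law, $\tilde Z_i^T\sigma/\sqrt{N(N+1)}$ to each $x_i$, with new standard normal vectors $\tilde Z_i$.
\end{itemize}
Expand $\ell$ to second order. The linear terms are Gaussian fields, with covariances $\tau^l\tau^{l'}S_{ll'}$ and $R_{ll'}S_{ll'}$ up to $o(1)$. Up to $o_p(1)$, the quadratic terms are $\tau^2/2$ and $R_{11}/2$ times $N^{-1}\sum_i\ell''(x_i)$, and the remainders vanish. The added exponents have bounded exponential moments.

In particular, the increments are bounded uniformly in $\omega$ and $(B_j)_{j\le N}$. We can therefore choose deterministic values of these parameters that form a good sequence, and at which the increment is at most its average plus $o(1)$. Take a subsequence that attains the lower limit and along which the overlaps converge to those of some $\cG_q$, with diagonal $r$. Put
\[
h=\alpha\gamma\circ q,\qquad d=\alpha\gamma(r),\qquad a=\alpha E\ell''(\xi_r),\qquad \lambda=d+a-2k'(r).
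\]
By Lemma \ref{Lem:Scores}, (F1) and (C1), the increment tends to
\[
\Bigl\{\Psi_K(h,\lambda)+\alpha V(r,q)-k(r)+rk'(r)\Bigr\}-\frac12\Bigl\{r(d+a)-\int hq\Bigr\}.
\]
By the last assertion of Lemma \ref{Lem:Concave}, this equals $\Psi_K(h,\lambda)-\lambda r/2+\cA(r,h)-k(r)$.

We now replace $r$ by $r_0$. We have $\lambda=d+a-4\Lambda(r-r_0)$, with $d+a$ bounded, and $\cA$ is Lipschitz in $r$. So the limit exceeds $\Psi_K(h,\lambda)-\lambda r_0/2+\cA(r_0,h)$ by at least $\Lambda(r-r_0)^2-C|r-r_0|$. It is therefore at least
\begin{equation}
\label{Eq:Lower}
\Psi_K(h,\lambda)-\frac{\lambda r_0}2+\cA(r_0,h)+\frac{\lambda^2}{64\Lambda}-\frac{C'}\Lambda ,
\end{equation}
where $C'$ does not depend on $K$ or $\Lambda$.

By Step 1, \eqref{Eq:Lower} is an asymptotic lower bound for $p^{-1}\log\cZ_n$, up to an error that vanishes as $K\to\infty$. Jensen's inequality gives $\Psi_K\ge-C(1+|\lambda|)$, so $\lambda$ stays bounded as $K\to\infty$. Take a limit point of $(h,\lambda)$. Bound $\Psi_K$ below by restricting $\pi$ to a fixed interval, apply Fatou's lemma, and then let the interval grow. This shows that the lower limit of \eqref{Eq:Lower} is at least $\cP(r_0)-C'/\Lambda$. Let $\Lambda\to\infty$. Together with Step 2, this proves the formula.

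\emph{Step 4: the profile.} Let $r$ be the unique maximizer. Steps 1--3 give $R_{11}\xrightarrow{p}r$, which settles the case $r=0$. Let $r>0$. By Lemma \ref{Lem:Concave}, the maximizer $q$ in $\cA(r,h^*)$ is unique.

Let $\nu_q$ be the law of $(e,U^1)$ under $F(de)P^e$ for $\cG_q$. It is continuous in $q$. For bounded Lipschitz $\phi$, uniformly in $q'$,
\[
V_{w_0+t\phi}(r,q')=V(r,q')+t\nu_{q'}(\phi)+O(t^2).
\]
Compactness of $\cQ_r$ and uniqueness of $q$ give
\[
\cA_{w_0+t\phi}(r,h^*)=\cA(r,h^*)+\alpha t\nu_q(\phi)+o(t).
\]
Apply \eqref{Eq:Upper} far along the minimizing sequence, and then take $\delta$ small. We obtain
\[
p^{-1}\log\cZ_{w_0+t\phi}(I)\le\cP(r)+\alpha t\nu_q(\phi)+o(t)+o_p(1).
\]
By Markov's inequality with a small $t>0$, the posterior mass of $\{\|v\|^2\in I,\ \nu(\phi)\ge\nu_q(\phi)+\eta\}$ tends to zero for every $\eta>0$. The same holds for $-\phi$. Hence $\vartheta^1\xrightarrow{p}(r,\nu_q)$.

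\emph{Step 5: identification.} Step 4 applies equally to the first $n-1$ observations. By Theorem \ref{Thm:Main}(c), every limit of their overlaps is a cascade $\cG_{q'}$ with diagonal $r$. Adding the last observation shows that $\nu_{q'}=\nu_q$.

By (M2) and continuity, $U^1$ then has the same law under $P^e$ for both cascades, for every $e$. By \eqref{Eq:Deriv} with $m=1$, the values $E^e[\phi(U^1)\psi^2]$ also agree. By (C2), in each cascade $R_{12}$ keeps its law under $P^e$ and is independent of $U^1$. This is all that Lemma \ref{Lem:Outlier} uses when $f=1$ and $l=2$. It gives $\zeta_{q'}=\zeta_q$, so $q'=q$.

The argument applies to every sequence with $p/n\to\kappa$, so the overlaps of the full posterior converge too. In particular, $q$ does not depend on $h^*$. Theorem \ref{Thm:Main}(c) gives \eqref{Eq:Loss}. \qed

\subsection{Proof of Theorem \ref{Thm:Coord}}
The variable $\la p\beta_J^2\ra$ is tight, because its average over $J$ is $\la\|\beta\|^2\ra$. It is thus enough to prove convergence after conditioning the posterior on $|\sqrt p\beta_J|\le K$. The same bound shows that the conditioned limits converge as $K\to\infty$, together with their means. We may also take $J$ deterministic, with $\sqrt p\beta^0_J\to B$.

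Let $\la\cdot\ra$ be the posterior with $v_J$ set to zero, conditioned on $r/2\le\|v\|^2\le2r$. Removing one coordinate changes the exponents in the preceding proof by $o(p)$. Theorem \ref{Thm:Formula} and Lemma \ref{Lem:Scores} therefore apply to $\la\cdot\ra$. Restoring the coordinate $\tau=\sqrt p\,v_J$ adds to the exponent
\[
\frac{\tau}{\sqrt p}\sum_i\eta_i\ell'(x_i)+\sum_i\Delta_i,\qquad
\Delta_i=\ell(x_i+s_i)-\ell(x_i)-s_i\ell'(x_i)\le0 .
\]
Here $s_i=\eta_i\tau/\sqrt p$, and the $\eta_i$ are iid standard normal and independent of $\la\cdot\ra$. The first term is $\tau$ times a Gaussian field with covariance $S_{ll'}$. By Lemma \ref{Lem:Scores}, this array converges to that of $\cG_h$, with diagonal $\alpha\gamma(r)$.

For the second term, write $\Delta_i=\int k_i(y-x_i)\,d\ell'(y)$. The kernel $k_i(y)$ equals $|s_i-y|$ between $0$ and $s_i$ and vanishes elsewhere, so $\int k_i=s_i^2/2$. Apply (F2) to the components of $Z_1$ and $Z_2$ along $v$. It shows that the densities of $x_1$ and of $(x_1,x_2)$ under $E\la\cdot\ra$ are uniformly bounded and uniformly Lipschitz. By Lemma \ref{Lem:Scores} they converge weakly, and hence locally uniformly, to $f_r$ and $f_r\otimes f_r$.

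Also $|\Delta_i|\le2L|s_i|$, so $nE\la\Delta_1^2\ra=O(p^{-1/2})$. Computing the first two moments gives
\[
\sum_i\Delta_i\xrightarrow{p}\frac{\alpha\tau^2}2\int f_r\,d\ell' .
\]
Apply (F1), and integrate out the independent part of the field, whose variance is $\alpha\gamma(r)-\|u\|^2$. The result is \eqref{Eq:Marginal}. \qed

\subsection{Proof of Proposition \ref{Prop:Example}}
Here $\Psi(h,\lambda)=\Psi(h,0)+\lambda/2$, so $\cP(r)=-\infty$ for $r\ne1$.

Suppose that $q$ is constant, and put $h=\alpha\gamma(q)$. The function $\Phi(0,\cdot)$ is concave and within $2$ of $\ell$, so $|\Phi_x(0,x)|\ge1/2$ outside a fixed interval. Thus $h\ge\alpha\gamma(0)\ge c\alpha$ for an absolute constant $c>0$. Theorems \ref{Thm:Formula} and \ref{Thm:Coord} give $q=E\tanh^2(\sqrt h\,z)\in(0,1)$.

Apply \eqref{Eq:Concave} in both directions and use the continuity of $\gamma$ in $q$. The objective in $\cA(1,h^*)$ then has derivative $\frac12\int(h^*-h)\eta$ at $q$ in an admissible direction $\eta$. The directions $\pm1$ and $\one_{(s,1)}$ give $\int_0^1(h^*-h)=0$ and $\int_s^1(h^*-h)\le0$. Since $h^*$ is nondecreasing, $h^*=h$. Therefore
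\[
\cP(1)=E\log\cosh(\sqrt h\,z)-\tfrac12h(1-q)+\alpha V(1,q).
\]

The Shannon entropy of the posterior is $p\log2+\log\cZ_n-\la\sum_iw_0(\epsilon_i,Z_i^Tv)\ra$. Use the convergence of the profile, equation \eqref{Eq:Ito}, and the identity $E[\sqrt h\,z\tanh(\sqrt h\,z)]=h(1-q)$. The entropy divided by $p$ then tends to
\[
E\bigl[\log(2\cosh\sqrt h\,z)-\sqrt h\,z\tanh\sqrt h\,z\bigr]-\frac\alpha2\int_q^1\{\gamma(t)-\gamma(q)\}\,dt .
\]
The first term tends to zero as $h\to\infty$.

For the second term, the law of $\xi_q=\epsilon+\sqrt q\,z$ has Poincar\'e constant at most $5$, and $EM_q=0$ by symmetry. The process $A_t$ in the proof of Lemma \ref{Lem:Concave} is a nonnegative submartingale, so
\[
\gamma(t)-\gamma(q)\ge(t-q)EA_q^2\ge(t-q)\gamma(q)/5 .
\]
The subtracted term is thus at least $h(1-q)^2/20$. This has a positive limit as $h\to\infty$, because $1-q=E\cosh^{-2}(\sqrt h\,z)$ is asymptotic to a positive multiple of $h^{-1/2}$. For small $\kappa$ the entropy would be negative, a contradiction. \qed

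\end{document}
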